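# Exact uniform in bandwidth rates for subanalytic families of kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random error of a kernel regression estimator, maximized over the bandwidth, carries a factor $\sqrt{\log\log n}$ at a fixed point and a factor $\sqrt{\log n}$ if the location varies too. We find all the factors that occur when the kernel ranges over a uniformly bounded semialgebraic, or globally subanalytic, family on a cube. We assume a bounded design density, a conditional exponential moment, nondegenerate variances, and a lower cutoff for the squared $L_2$ norm of the kernel between $(\log n)^2/n$ and a negative power of $n$. The exact almost sure order is then $\sqrt{\Lambda(n)}$, where $\Lambda$ is a finite product of rational powers of iterated logarithms, lies between $\log\log n$ and $\log n$, and depends only on the family. Conversely, every such product occurs, in a suitable dimension, for semialgebraic windows shrinking to one point. The proof rests on an inequality bounding Dudley's entropy integral of a subanalytic class by Sudakov's functional plus an iterated logarithm term.

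## 1. Introduction

Consider an i.i.d. sequence $(X,Y),(X_1,Y_1),\ldots$ in $\mathbb R^d\times\mathbb R$ and a measurable function $\varphi:\mathbb R\to\mathbb R$. For bounded $g$ put
$$S_n(g)=\sum_{i=1}^n\big\{\varphi(Y_i)g(X_i)-\mathbb E\varphi(Y)g(X)\big\}.$$
If $g=K((t-\cdot)/h)$, then $S_n(g)/(nh^d)$ is the random part of the numerator of the Nadaraya–Watson estimator. For $\varphi\equiv1$ it is the random part of the kernel density estimator.

Tuning such an estimator means using the data to select one member of a family $\{K_\theta:\theta\in\Theta\}$. The worst effect of the selection on the random error is measured by
$$Z_n=\sup_{\theta:\,v(\theta)\ge a_n}\frac{|S_n(K_\theta)|}{\sqrt{nv(\theta)}},\qquad v(\theta)=\int K_\theta^2(x)\,dx. \tag{1.1}$$
Here $v(\theta)$ plays the role of $h^d$, and $a_n\to0$.

Two cases are well understood. If $\theta=(t,h)$ with $t$ in a rectangle, the results of Einmahl and Mason [11] give $Z_n=O(\sqrt{\log n})$ almost surely. Exact constants in that setting are due to Varron and Van Keilegom [21]. If $t$ is fixed and $\theta=h$, Dony and Einmahl [8] proved that $Z_n=O(\sqrt{\log\log n})$ almost surely, which is the order in Hall's law [13] for a single bandwidth sequence. Armstrong and Kolesár [3] obtained distributional approximations in this case.

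In practice one may also tune a bandwidth matrix, a shift, a boundary correction or the shape of the window, possibly under constraints. The general bounds of Alexander [2] and of Giné and Koltchinskii [12] then apply. Like the moment inequality of [8], they depend on the size of the envelope of the kernels with $v(\theta)\le u$. Their lower counterparts require a fullness condition on the class. They therefore leave open which orders $Z_n$ can have.

We answer this question for all uniformly bounded families on a cube that can be described by finitely many polynomial and restricted analytic conditions. Under the assumptions of Section 2, the possible exact orders of $Z_n^2$ are precisely the functions
$$(\log n)^{q_1}(\log\log n)^{q_2}(\log\log\log n)^{q_3}\cdots$$
that have finitely many factors and rational exponents, and lie between $\log\log n$ and $\log n$. The rates of [8] and [11] are the two ends of this scale. The whole scale occurs at a fixed point if the dimension may depend on the rate, and $\log n/\log\log n$ already occurs in the plane.

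## 2. Main results

The *globally subanalytic* sets form the smallest collection of subsets of Euclidean spaces that is closed under Boolean operations, products and projections, and contains

- the semialgebraic sets, and
- the graphs over $[-1,1]^m$ of functions analytic near that cube.

We call these sets *tame*. A map is tame if its graph is. A family of sets $\{A_y\}$ is tame if its index set and $\{(y,x):x\in A_y\}$ are tame, and similarly for a family of maps.

Let $J=[0,1]^d$, and let $\|\cdot\|_p$ be the $L_p$ norm for Lebesgue measure. We assume:

- **(K.i)** $\{K_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb R^m$, is a tame family of functions.
- **(K.ii)** $|K_\theta|\le1$, and $K_\theta=0$ outside $J$.
- **(K.iii)** $v(\theta)>0$ for some $\theta$.

No continuity is required. The uniform, Epanechnikov, cosine and truncated normal kernels are covered, as are polynomial kernels of higher order. They may be combined with any semialgebraic set of locations and bandwidth matrices, and restricted to $J$. The conditions on the distribution are:

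- **(D.i)** $X$ has a density $f_X$ which is bounded on $J$.
- **(D.ii)** $\sup_{x\in J}\mathbb E[e^{s_0|\varphi(Y)|}\mid X=x]<\infty$ for some $s_0>0$.
- **(D.iii)** For some $c>0$, $\operatorname{Var}(\varphi(Y)g(X))\ge c\|g\|_2^2$ for all bounded $g$ vanishing outside $J$.

Condition (D.iii) holds if $f_X(x)\operatorname{Var}(\varphi(Y)\mid X=x)$ is bounded away from zero on $J$. For $\varphi\equiv1$ it holds if $\inf_Jf_X>0$ and $\mathbb P\{X\in J\}<1$. The probability space is taken complete, so that (1.1) is measurable.

Write $\log_j$ for the $j$-fold iterated logarithm. A *logarithmic monomial* is a function
$$\Lambda(R)=\prod_{j=1}^k(\log_jR)^{q_j},\qquad q_j\in\mathbb Q .$$
It is *admissible* if $\log_2R\le\Lambda(R)\le\log R$ for large $R$. The ratio of two different monomials tends to $0$ or $\infty$, and $\Lambda(R^a)\asymp\Lambda(R)$ for each $a>0$.

Put $\rho(\theta,\theta')=\|K_\theta-K_{\theta'}\|_2$. For $S\subset\Theta$ let $\mathcal N(S,\epsilon)$ be the largest size of a subset with all mutual distances greater than $\epsilon$. Define
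$$\operatorname{Sud}(S)=\sup_{\epsilon>0}\epsilon\sqrt{\log\mathcal N(S,\epsilon)},\qquad \operatorname{Dud}(S)=\int_0^\infty\sqrt{\log\mathcal N(S,\epsilon)}\,d\epsilon,$$
both being zero for the empty set. Clearly $\operatorname{Sud}\le\operatorname{Dud}$. Finally, with $\Theta_u=\{\theta:v(\theta)\le u\}$, let
$$H(R)=\log_2R+\sup_{u\ge1/R}\frac{\operatorname{Sud}(\Theta_u)^2}{u}. \tag{2.1}$$

**Theorem 2.1 (Exact rates).** *Under (K) there is a unique logarithmic monomial $\Lambda$ with $H(R)\asymp\Lambda(R)$ as $R\to\infty$, and it is admissible. Suppose also that (D) holds and that, for some $c_0,\eta>0$ and all large $n$,*
$$c_0(\log n)^2/n\le a_n\le n^{-\eta}. \tag{2.2}$$
*Then*
$$0<\limsup_{n\to\infty}\frac{Z_n}{\sqrt{\Lambda(n)}}<\infty\quad\text{a.s.} \tag{2.3}$$
*Unless $\Lambda=\log_2$, the lower limit is almost surely positive as well. The upper bound does not need (D.iii).*

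We call $\Lambda$ the *rate* of the family.

**Theorem 2.2 (All admissible rates occur at a fixed point).** *For every admissible $\Lambda$ there are a dimension $d$ and a semialgebraic family of subsets of $J$ whose indicators have rate $\Lambda$. These sets are neighbourhoods of the centre of $J$, and their diameters tend to zero with their volumes. For $\Lambda=\log/\log_2$ one can take $d=2$.*

For nonnegative kernels, define the Nadaraya–Watson estimator and its centring by
$$\hat m_{n,\theta}=\frac{\sum_{i\le n}\varphi(Y_i)K_\theta(X_i)}{\sum_{i\le n}K_\theta(X_i)},\qquad \bar m_\theta=\frac{\mathbb E\varphi(Y)K_\theta(X)}{\mathbb EK_\theta(X)} .$$

**Corollary 2.3.** *Assume (K), (D.i), (D.ii), (2.2) and $K_\theta\ge0$. Let $f_X$ and $\operatorname{Var}(\varphi(Y)\mid X=\cdot)$ be bounded away from zero on $J$. Then the almost sure conclusions of Theorem 2.1 hold, with the same $\Lambda$, for*
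$$\sup_{\theta:\,v(\theta)\ge a_n}\sqrt n\,\frac{\|K_\theta\|_1}{\|K_\theta\|_2}\,|\hat m_{n,\theta}-\bar m_\theta| .$$

**Remark 2.4.** These results identify orders of magnitude, not limiting constants. For dilations of one kernel at one point, [8] allows $a_n$ as small as $\log_2n/n$ and is uniform over a class of functions $\varphi$. We do not claim these two refinements for general families.

Section 3 contains the deterministic entropy estimates, which are the main part of the work. The results above are proved in Section 4.

## 3. Entropy inequalities

In this section $c$ and $C$ are positive constants depending only on the families under consideration. Put $L_\epsilon=2+\log^+(1/\epsilon)$. As $L_\epsilon\ge2$, constant factors can be absorbed into powers of $L_\epsilon$.

We use the following standard properties of tame sets [9, 10].

- Sets defined from tame sets by first order formulas are tame.
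- A tame family of nonempty sets has a tame choice function.
- In a tame family of subsets of $\mathbb R$, the number of components is bounded. In a tame family of functions of one variable, so is the number of intervals of monotonicity.
- A tame function of one variable grows at most polynomially.
- A uniformly bounded tame family of functions is VC subgraph. Its $L_2(Q)$ packing numbers are therefore at most $(C/\epsilon)^C$ for $\epsilon\le1$, for all probability measures $Q$ [20, Theorem 2.6.7].

In particular,
$$\log\mathcal N(\Theta,\epsilon)\le CL_\epsilon . \tag{3.1}$$
We also need two deeper facts.

**Fact 3.1 (Preparation; [18, 17], see also [6]).** Let $f_1,\dots,f_p\ge0$ be tame functions of $(y,z)\in\mathbb R^l\times\mathbb R$ with a common domain. The domain has a finite tame partition into graphs $\{z=\phi(y)\}$ and bands $\{\phi(y)<z<\psi(y)\}$ over tame bases, with infinite endpoints allowed. On each band there is a tame function $\zeta(y)\notin(\phi(y),\psi(y))$ such that every $f_i$ either vanishes identically or satisfies
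$$f_i(y,z)\asymp c_i(y)|z-\zeta(y)|^{r_i},$$
with $c_i>0$ tame and $r_i\in\mathbb Q$.

**Fact 3.2 (Cell counting; [4, 5]).** For each tame family $\mathcal A$ of subsets of $\mathbb R^l$ there are a tame family $\mathcal B$ and a constant $C$ such that every Boolean combination of $p\ge2$ members of $\mathcal A$ is a union of at most $p^C$ members of $\mathcal B$.

Let $\mathcal P$ be the class of bounded functions $F\ge0$ on tame sets for which there are finitely many tame functions $a_j\ge0$ and $b_{ij}\ge e$ with
$$\max_jF_j\le F\le C\max_jF_j,\qquad F_j=a_j\prod_{i=1}^\kappa\log b_{ij}. \tag{3.2}$$
The two results of this section are as follows.

**Theorem 3.3.** *Assume (K), and let $\{S_y\}$ be a tame family of nonempty subsets of $\Theta$. There is $W\in\mathcal P$ such that, for all $y$ and all positive $\sigma\ge\operatorname{diam}_\rho S_y$,*
$$\operatorname{Dud}(S_y)^2\le C\big(W(y)+\sigma^2\log L_\sigma\big),\qquad W(y)\le C\big(\operatorname{Sud}(S_y)^2+\sigma^2\log L_\sigma\big). \tag{3.3}$$

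**Theorem 3.4.** *Let $W,D\in\mathcal P$ have the same domain, with $W\not\equiv0$. There are $q\in\mathbb Q$ and a logarithmic monomial $\Lambda$ such that*
$$\sup_y\frac{W(y)}{D(y)+1/R}\asymp R^q\Lambda(R)\qquad(R\to\infty).$$

### 3.1. The class $\mathcal P$

The integral statement below is an order of magnitude version of the theorem of Comte, Lion and Rolin [7] on subanalytic volumes. We need a representation without cancellation between terms, so we give a proof.

**Lemma 3.5.** *Let $F\in\mathcal P$.*

(a) *If $F=F(y,z)$ with $z\in\mathbb R^l$, then $\sup_zF(y,z)$ and $\int_{[0,1]^l}F(y,z)\,dz$ belong to $\mathcal P$. Here $F$ is extended by zero outside its domain.*

(b) *Wherever $F_j\ge\delta>0$ in (3.2), we have $\log b_{ij}\le CL_\delta$. Consequently the tame function $\tilde F=\max_ja_j$ satisfies $\tilde F\le F$, and $F\le L_\delta^C\tilde F$ wherever $F\ge\delta$.*

(c) *If $F=F(y,M)$ with $M\ge e$, and $T(h)=hF(y,e^h)$, then, uniformly in $y$,*
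$$\sum_{k\ge0}T(2^k)^{1/2}\le C\sup_{k\ge0}T(2^k)^{1/2}.$$

*Proof.* (a) It suffices to treat $l=1$, one product $F=a\prod_i\log b_i$, and one band from Fact 3.1 on which $a>0$. Graphs present no difficulty.

On the band, $s=\log|z-\zeta(y)|$ ranges over $(\log A,\log B)$, where $0\le A<B\le\infty$ are tame in $y$. After splitting the base, each of the conditions $A=0$, $B=\infty$, $B\le eA$ holds everywhere or nowhere. We have
$$F\asymp c(y)e^{rs}\prod_i\ell_i(s),\qquad \ell_i(s)=\log(Cc_i(y))+r_is\ge1, \tag{3.4}$$
and hence $\ell_i(s')\le\ell_i(s)(1+|r_i||s-s'|)$.

If $B\le eA$, the supremum is comparable to the value of (3.4) at $\log B$, and the integral to $B-A$ times that value.

Otherwise put $r'=r$ for the supremum and $r'=r+1$ for the integral, and consider $c(y)e^{r's}\prod_i\ell_i(s)$.

- If $r'\ne0$, its supremum and its integral in $s$ are comparable to its value at the endpoint where $r's$ is largest. That endpoint is finite because $F$ is bounded.
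- If $r'=0$ and the interval is bounded, each $\ell_i$ is at most twice its midpoint value, and at least half of it on the middle half of the interval. So the supremum is comparable to the midpoint value, and the integral to $\log(B/A)$ times that value.
- If $r'=0$ and the interval is unbounded, the integral would diverge, and a finite supremum forces all $r_i=0$.

Each resulting expression is a product of the form in (3.2).

(b) Since $F$ is bounded, $\sup\{b_{ij}:a_j\ge s\}$ is finite for $s>0$. It is tame and monotone in $s$, so it is bounded by a power of $1/s$ for small $s$. Thus $\log b_{ij}\le CL_{a_j}$ wherever $a_j>0$. It follows that $F_j\le Ca_j^{1/2}$, so $F_j\ge\delta$ implies $L_{a_j}\le CL_\delta$.

(c) Again take one product, apply Fact 3.1 and fix $y$. Discard the boundedly many $k$ for which $e^{2^k}$ lies on a graph or in one of the intervals $[|\zeta|/2,2|\zeta|]$. The other values $h=2^k$ form boundedly many blocks of consecutive powers of two. On each block, either $T=0$ or
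$$T(h)\asymp c(y)\,he^{rh}\prod_i\ell_i(h).$$
Here the $\ell_i\ge1$ are affine, and their slopes and $r$ belong to a fixed finite set.

If $r<0$ and $h_0$ is the first element of the block, then $T(h)\le CT(h_0)h^{\kappa+1}e^{rh/2}$ for all later $h$. This gives the required bound.

Suppose $r\ge0$, and let $h\le h'$ and $2h'$ lie in the block. Then $h'$ is a convex combination of $h$ and $2h'$ with weight at least $1/2$ on $h$. So $\ell_i(h)\le2\ell_i(h')$ and $T(h)\le C(h/h')T(h')$. Summing a geometric series, and adding the last term of the block if there is one, completes the proof. □

### 3.2. Reduction to curves

By Lemma 3.5(a), $F=\rho^2$ has a representation (3.2) on $\Theta^2$. For $w=(j,\alpha,\beta_1,\dots,\beta_\kappa)$ with $\alpha>0$ and $\beta_i\ge e$, put
$$\Delta_w=\{a_j\ge\alpha,\ b_{ij}\ge\beta_i\text{ for all }i\},\qquad |w|^2=\alpha\prod_i\log\beta_i .$$
The sets $\Delta_w$ form a tame family, and $\rho\ge|w|$ on $\Delta_w$.

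Let $\Delta(\epsilon)$ be the union of the $\Delta_w$ with $|w|=\epsilon$ for which all $\log\beta_i$ are integers not exceeding $CL_\epsilon$. There are at most $L_\epsilon^C$ of them. For a suitable constant $C_0\ge1$,
$$\{\rho\ge C_0\epsilon\}\subset\Delta(\epsilon)\subset\{\rho\ge\epsilon\}. \tag{3.5}$$
Indeed, if $\rho\ge C_0\epsilon$, then some $F_j\ge2^\kappa\epsilon^2$, and by Lemma 3.5(b) we may take $\log\beta_i=\lfloor\log b_{ij}\rfloor$.

A *curve* is a map $\gamma$ from an interval into $\Theta$, not necessarily continuous. An *$\epsilon$-jump* is an interval $[s,s']$ in its domain with $\rho(\gamma(s),\gamma(s'))\ge\epsilon$. Given a family $\mathcal C$ of curves, let $\nu(S,\epsilon)$ be the supremum, over $\gamma\in\mathcal C$ with range in $S$, of the number of $\epsilon$-jumps of $\gamma$ with disjoint interiors. It is zero if there is no such curve.

**Lemma 3.6.** *For every tame family of subsets $S$ of $\Theta$ there is a tame family $\mathcal C$ of curves such that, for all members $S$ and all $\epsilon>0$,*
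$$\nu(S,\epsilon)\le L_\epsilon^C\,\mathcal N(S,\epsilon/C),\qquad \mathcal N(S,C\epsilon)\le\big(L_\epsilon(1+\nu(S,\epsilon))\big)^C .$$

*Proof.* The first inequality holds for any tame $\mathcal C$. Put $\epsilon'=\epsilon/(4C_0)$ and take a maximal $\epsilon'$-separated set $\{\theta_i\}$ in $S$. For a curve $\gamma$ in $S$, the sets
$$B_i=\{s:(\theta_i,\gamma(s))\notin\Delta(2\epsilon')\}$$
cover its domain, and each has at most $L_\epsilon^C$ boundary points. By (3.5), no $B_i$ contains both ends of an $\epsilon$-jump. So every jump contains a boundary point of some $B_i$, which proves the inequality.

For the second inequality we use induction on $l$, for families of sets on each of which the first $m-l$ coordinates are constant. The case $l=0$ is trivial. Let $\pi$ be the first free coordinate, and let $S^s=S\cap\pi^{-1}(s)$. These fibres form a tame family. The induction hypothesis gives curves, which we include in $\mathcal C$, such that
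$$\mathcal N(S^s,C_1\epsilon)\le N_0:=\big(L_\epsilon(1+\nu(S,\epsilon))\big)^{C_1}\quad\text{for all }s .$$

Call $\theta'$ *close* to $\theta$ if $(\theta,\theta')\notin\Delta(\epsilon)$. For $\theta\in S$ define
$$\tau(\theta)=\inf\{s>\pi(\theta):\text{no point of }S^s\text{ is close to }\theta\},$$
with $\inf\emptyset=\infty$, and put $I_\theta=\{\pi(\theta)\}\cup(\pi(\theta),\tau(\theta))$.

Let $P\subset S$ be $(C_1+2C_0)\epsilon$-separated. If $s\in I_\theta$, then $\theta$ is within $C_0\epsilon$ of $S^s$. Hence each $s$ belongs to at most $N_0$ of the intervals $I_\theta$, $\theta\in P$. Colour these intervals greedily in the order of their left endpoints. One colour gives $p\ge|P|/N_0$ disjoint intervals. Thus there are $\theta_1,\dots,\theta_p\in P$ whose projections satisfy
$$s_1<\dots<s_p,\qquad \tau(\theta_i)\le s_{i+1}.$$

Choose $\delta>0$ smaller than all gaps $s_{i+1}-s_i$, and set
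$$S'=\Big\{\theta\in S:\ \tau(\theta)\le\delta+\inf_{S^{\pi(\theta)}}\tau\Big\}.$$
Then $\pi(S')=\pi(S)$. The set $S'$ is defined from $S$, $\delta$ and $\Delta(\epsilon)$ by a fixed first order formula. Projections commute with unions, and Fact 3.2 handles the Boolean operations. Therefore $S'$ is a union of at most $L_\epsilon^C$ members of one tame family, which does not depend on $S$, $\delta$ or $\epsilon$.

By tame choice, $\pi(S)$ is covered by at most $L_\epsilon^C$ intervals, each carrying a curve $\gamma$ in $S'$ with $\pi(\gamma(s))=s$. These curves come from a fixed tame family, which we add to $\mathcal C$.

One of the intervals contains at least $p/L_\epsilon^C$ consecutive points $s_i$. If it contains $s_i$ and $s_{i+2}$, then
$$\tau(\gamma(s_i))\le\tau(\theta_i)+\delta<s_{i+2}.$$
So for some $s\in(s_i,s_{i+2})$ the point $\gamma(s)$ is not close to $\gamma(s_i)$, and $[s_i,s]$ is an $\epsilon$-jump. Using every second $i$, we obtain
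$$|P|\le N_0\,p\le N_0L_\epsilon^C\big(2\nu(S,\epsilon)+2\big).\qquad\square$$

### 3.3. Proof of Theorem 3.3

The number of jumps is not a tame function of the parameters. We replace it by a tame condition, at the cost of powers of $L_\epsilon$.

Let $\mathcal C$ be given by Lemma 3.6. For $\gamma\in\mathcal C$ and a compact interval $I$ in its domain, put
$$V(I)=\int_J\Big(\sup_{s\in I}K_{\gamma(s)}(x)-\inf_{s\in I}K_{\gamma(s)}(x)\Big)dx .$$
This belongs to $\mathcal P$ as a function of the parameters of $\gamma$ and the endpoints of $I$. Let $\tilde V$ be as in Lemma 3.5(b). The function $V$ is monotone in $I$ and has three further properties.

1. $\rho(\gamma(s),\gamma(s'))^2\le2V([s,s'])$.
2. If the interiors of $I_1,\dots,I_p$ cover $I$, then $V(I)\le\sum_iV(I_i)$.
3. If $I_1,\dots,I_p\subset I$ have disjoint interiors, then $\sum_iV(I_i)\le CV(I)$.

For the last one, note that $s\mapsto K_{\gamma(s)}(x)$ has boundedly many intervals of monotonicity. Its variation on $I$ is therefore at most a constant times its oscillation.

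Call $[s,s']$ a *$w$-interval* if $(\gamma(s),\gamma(s'))\in\Delta_w$, and write $L=L_{|w|}$. By property 1, $V\le L^C\tilde V$ on every interval that contains a $w$-interval.

For $M\ge e$, say that $(\gamma,w)$ is *$M$-rich* if there are $\delta>0$ and a nonempty compact interval $I$ such that $\tilde V(I)\ge M\delta$ and every point of $I$ is interior to a $w$-interval $I'$ with $\tilde V(I')\le\delta$. This is a tame condition on $(\gamma,w,M)$.

Let $p$ be the largest number of $w$-intervals with disjoint interiors. It is finite by properties 1 and 3. We claim that
$$p\ge ML^C\ \Longrightarrow\ (\gamma,w)\text{ is }M\text{-rich}\ \Longrightarrow\ p\ge ML^{-C}. \tag{3.6}$$

For the second implication, take a minimal finite subcover of $I$. By property 2 it has at least $ML^{-C}$ members. Taking every second member gives intervals with disjoint interiors.

For the first implication, note that $\tilde V$ lies in $[L^{-C}|w|^2,2]$ on $w$-intervals. So for some $\delta$, at least $p/(CL)$ of the $p$ intervals satisfy $\delta/2<\tilde V\le\delta$. Let $U$ be the union of the interiors of all $w$-intervals with $\tilde V\le\delta$. It belongs to a tame family, so it has boundedly many components. One component contains the interiors of at least $p/(CL)$ of the selected intervals. Delete the first and last of them, and let $I$ be the convex hull of the rest. Then $I\subset U$, and property 3 gives
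$$\tilde V(I)\ge L^{-C}\delta\,\big(p/(CL)-2\big).$$
This proves (3.6).

Now define, with $\sup\emptyset=0$,
$$E(y,M)=\sup\{|w|:(\gamma,w)\text{ is }M\text{-rich for some }\gamma\in\mathcal C\text{ with range in }S_y\}.$$
Then $E(y,M)\le\operatorname{diam}_\rho S_y$. Moreover $E^2\in\mathcal P$ by Lemma 3.5(a), since it is the supremum of $\alpha\prod\log\beta_i$ over a tame family of sets. Combining (3.5), (3.6) and Lemma 3.6, we get
$$\epsilon<E(y,M)\ \Longrightarrow\ \mathcal N(S_y,\epsilon/C)\ge ML_\epsilon^{-C}, \tag{3.7}$$
$$\epsilon>E(y,M)\ \Longrightarrow\ \mathcal N(S_y,C\epsilon)\le(ML_\epsilon)^C. \tag{3.8}$$

Set $W(y)=\sup_{M\ge e}E(y,M)^2\log M$. Since $\epsilon^2\log L_\epsilon$ is increasing, (3.7) yields the second inequality in (3.3). In particular $W$ is bounded, by (3.1), and so $W\in\mathcal P$ by Lemma 3.5(a).

For the first inequality put $\epsilon_k=E(y,e^{2^k})+2^{-k}\sigma$, which tends to zero. Since $L_{\epsilon_k}\le L_\sigma+k$, (3.8) gives
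$$\log\mathcal N(S_y,C\epsilon_k)\le C(2^k+\log L_\sigma).$$
For each $\epsilon\le\sigma$ use the least $k$ with $C\epsilon_k\le\epsilon$, and integrate. This shows that
$$\operatorname{Dud}(S_y)\le C\sigma\sqrt{\log L_\sigma}+C\sum_{k\ge0}2^{k/2}\epsilon_k .$$
By Lemma 3.5(c), the sum is at most $C\sqrt{W(y)}+C\sigma$. □

### 3.4. Proof of Theorem 3.4

We pass to logarithmic coordinates. The first lemma is a form of the polyhedrality of logarithmic limit sets; compare [1].

**Lemma 3.7.** *Let $f$ be a tame map from a nonempty set $\mathcal Y\subset\mathbb R^l$ into $(0,\infty)^p$. The coordinatewise logarithm of $f(\mathcal Y)$ is at finite Hausdorff distance from a finite union of closed rational polyhedral cones.*

*Proof.* Use induction on $l$, the case $l=0$ being trivial. Apply Fact 3.1. Graphs are covered by the induction hypothesis. On a band, split as in Lemma 3.5, we have
$$\log f=\log c(y)+s\mathbf r+O(1),\qquad\log A(y)<s<\log B(y),$$
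with $\mathbf r\in\mathbb Q^p$. By induction, the set of vectors $(\log c,\log A,\log B)$ is at finite distance from a finite union $\Gamma$ of rational cones. On $\Gamma$ the last coordinate is at least the previous one, because this holds up to a bounded error and $\Gamma$ is invariant under dilations. The required union of cones is
$$\{x+s\mathbf r:(x,\alpha,\beta)\in\Gamma,\ \alpha\le s\le\beta\}.$$
If $A=0$ or $B=\infty$, omit the corresponding coordinate and constraint. □

Call a function *piecewise linear* (PL) if it is built from the coordinates by rational linear combinations and maxima. Such a function is Lipschitz and is a maximum of minima of rational linear forms. By Fourier–Motzkin elimination, its supremum over one variable $s$ is PL or identically infinite. The same holds for the supremum over $A\le s\le B$, as a function of $A\le B$ and the other variables: substitute $\max(A,\min(s,B))$ for $s$. The case $B=\infty$ is similar.

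Let $\chi(s)=\log(1+|s|)$, acting coordinatewise on vectors, and let $\lambda_j=\log_jR$. The next lemma is an elementary relative of Kuhlmann's quantifier elimination for contraction groups [15].

**Lemma 3.8.** *Let $\Phi$ be PL, and suppose that*
$$F(R)=\sup_{x\in\mathbb R^r}\Phi(\lambda_1,\dots,\lambda_p,x,\chi(x))$$
*is finite for large $R$. Then $F(R)$ equals a finite rational linear combination of $\lambda_1,\lambda_2,\ldots$ plus $O(1)$.*

*Proof.* Such linear combinations are totally ordered for large $R$. This settles the case $r=0$. It also lets us split the domain into finitely many parts and assume that $\Phi$ is a minimum of linear forms. We proceed by induction on $r$.

Cut $\mathbb R^r$ by the coordinate hyperplanes and by the hyperplanes on which the $x$-parts of two forms agree. Subdivide the resulting cones into rational simplicial cones. On one of these write $x=\sum_at_ae^a$ with rational generators $e^a$. After a further subdivision we may assume $t_1\ge\dots\ge t_r\ge0$.

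No coordinate of $x$ changes sign on the cone, so each $\chi(x_i)$ equals some $\chi(t_a)$ up to $O(1)$. The objective thus becomes, up to $O(1)$,
$$\min_l\big\{\langle u_l,t\rangle+\langle u'_l,\chi(t)\rangle+\langle u''_l,\lambda\rangle\big\}. \tag{3.9}$$
The entries of each difference $u_l-u_{l'}$ are all nonnegative or all nonpositive. Hence $|\langle u_l-u_{l'},t\rangle|\asymp t_1$ whenever $u_{l,1}\ne u_{l',1}$.

Take a large integer $Q$ and cut the range of $t_1$ at
$$Q<\lambda_p/Q<Q\lambda_p<\dots<\lambda_1/Q<Q\lambda_1 .$$
The part $t_1\le Q$ reduces to the case $r=0$. Let $[A,B]$ be any other part, with $B=\infty$ allowed. Fix $B\ge t_2\ge\dots\ge t_r\ge0$, with $t_2=0$ if $r=1$.

We claim that the supremum of (3.9) over $t_1\in[A\vee t_2,B]$ is, up to $O(1)$, a PL function of $\lambda_1,\dots,\lambda_{p+1}$ and of the $t_a$ and $\chi(t_a)$ with $a\ge2$. Note that the finite endpoints of this interval, and their images under $\chi$, are of that form.

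If $[A,B]=[\lambda_j/Q,Q\lambda_j]$, replace $\chi(t_1)$ by $\lambda_{j+1}$ and eliminate the now linear variable $t_1$.

On each remaining part, $t_1\ge Q$, and every $\lambda_j$, $j\le p$, is either at least $Qt_1$ or at most $t_1/Q$. Consider two expressions in (3.9) with $u_{l,1}\ne u_{l',1}$. For $Q$ and $R$ large, their difference has a fixed strict sign on this part. That sign is determined by the largest $\lambda_j\ge Qt_1$ occurring in the difference, or by the term linear in $t$ if there is none. Consequently all expressions that attain the minimum somewhere on this part have the same coefficient $q$ of $t_1$. So (3.9) equals
$$qt_1+\Phi'(\lambda,t_2,\dots,t_r,\chi(t))$$
with $\Phi'$ PL. If $q\ne0$, the inequality $|\chi(s)-\chi(s')|\le\chi(s-s')$ shows that the supremum is within $O(1)$ of the value at an endpoint. This endpoint is finite because $F$ is. If $q=0$, eliminate $\chi(t_1)$ as a linear variable ranging from $\chi(A\vee t_2)$ to $\chi(B)$. The claim follows.

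It remains to remove the constraints on $t_2,\dots,t_r$. Put $\bar t_1=B$ and $\bar t_a=\max(0,\min(t_a,\bar t_{a-1}))$. The new objective is Lipschitz in $t_2,\dots,t_r$, uniformly in $R$. After subtracting a large integer multiple of $\sum_{a\ge2}|t_a-\bar t_a|$, its supremum over $\mathbb R^{r-1}$ equals the constrained supremum. The induction hypothesis now applies. □

To prove Theorem 3.4, partition the domain according to which coefficients $a_j$ vanish in the representations (3.2) of $W$ and $D$. Discard the parts on which $W=0$. On any other part, let $x$ be the vector of logarithms of the nonvanishing $a_j$ and of the $b_{ij}$. Then
$$\log\frac{W}{D+1/R}=\Phi(\lambda_1,x,\chi(x))+O(1)$$
with $\Phi$ PL. The main term is Lipschitz in $x$. By Lemma 3.7 we may therefore take its supremum over finitely many rational cones, with a bounded error. The $\ell_\infty$ distance to such a cone is PL, and subtracting a large integer multiple of it removes the constraint. The supremum is finite since $W$ is bounded. Lemma 3.8 completes the proof. □

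## 4. Proofs of the main results

Constants may now also depend on the distribution, on $c_0$ and on $\eta$.

### 4.1. Identification of the rate

We may add a parameter $o$ with $K_o=0$, since this changes $H$ by $O(1)$ and leaves $Z_n$ unchanged. By (3.5),
$$\Theta_u\subset\{\theta:(o,\theta)\notin\Delta(2\sqrt u)\}\subset\Theta_{Cu}.$$
By Fact 3.2, the middle set is a union of at most $L_u^C$ members of a fixed tame family $\{S_y\}$ of nonempty subsets of $\Theta$. Let $W$ be given by Theorem 3.3. Put $D(y)=\sup_{S_y}v$, which is in $\mathcal P$ by Lemma 3.5(a), and
$$G(R)=\sup_y\frac{W(y)}{D(y)+1/R}.$$

Let $1/R\le u\le1$. The sets just found satisfy $W(y)\le CuG(R)$. So by (3.3),
$$\operatorname{Dud}(S_y)^2\le Cu\,\big(G(R)+\log_2R\big).$$
Packing numbers are subadditive under unions, and $\operatorname{diam}_\rho\Theta_u\le2\sqrt u$. The same bound therefore holds for $\operatorname{Sud}(\Theta_u)^2$. Values $u>1$ do not affect (2.1), and hence $H\le C(G+\log_2)$.

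Conversely, take any $y$ and put $u=D(y)+1/R$. Then $S_y\subset\Theta_u$, and (3.3) gives $W(y)\le CuH(R)$. Thus $H\asymp G+\log_2$.

By (3.1), $H(R)\le C\log R$. Since $G$ is nondecreasing, Theorem 3.4 shows that $G$ is either zero or comparable to a logarithmic monomial. It follows that $H\asymp\Lambda$ for an admissible $\Lambda$, which is necessarily unique. We have also proved:

**(4.1)** *For large $R$ and $1/R\le u\le1$, the set $\Theta_u$ is covered by at most $(\log R)^C$ sets $S\subset\Theta_{Cu}$ with $\operatorname{Dud}(S)^2\le Cu\Lambda(R)$.*

### 4.2. The upper bound

Let $|g|\le2$ and $g=0$ outside $J$. By (D.i) and (D.ii), $\mathbb E|\varphi(Y)g(X)|^p\le p!\,C^p\|g\|_2^2$ for integers $p\ge2$. The maximal form of Bernstein's inequality gives
$$\mathbb P\Big\{\max_{n\le N}|S_n(g)|>C\big(\|g\|_2\sqrt{Nx}+x\big)\Big\}\le2e^{-x},\qquad x>0. \tag{4.2}$$
We also use a consequence of the Pollard–Haussler ratio inequality [14, Theorem 3] and the VC property.

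**Fact 4.1.** For a tame family of functions $g$ with values in $[0,2]$, and $0<\delta<1$,
$$\mathbb P\Big\{\exists g:\ N^{-1}\sum_{i\le N}g(X_i)>3\mathbb Eg(X)+\delta\Big\}\le C\delta^{-C}e^{-N\delta/C}.$$

Let $N=2^l$ be large. We first show that, with probability at least $1-C/N$,
$$\max_{n\le N}\ \sup_{\rho(\theta,\theta')\le2/N}|S_n(K_\theta-K_{\theta'})|\le C\log N. \tag{4.3}$$
For $g=|K_\theta-K_{\theta'}|$ with $\|g\|_2\le2/N$, both $N\mathbb Eg(X)$ and $N\mathbb E|\varphi(Y)|g(X)$ are bounded. Apply Fact 4.1 to the tame family of all absolute differences. With probability at least $1-1/N$, we get $\sum_{i\le N}g(X_i)\le C\log N$ for all the $g$ in question.

Condition on such $X_1,\dots,X_N$. The vectors $(g(X_i))_{i\le N}$ contain a $1/N$-net for the maximum norm of size at most $N^C$. By convexity,
$$\mathbb E\big[e^{s_0|\varphi(Y_i)|g(X_i)/2}\mid X_i\big]\le e^{Cg(X_i)}.$$
By Markov's inequality, $\sum_{i\le N}|\varphi(Y_i)|g(X_i)\le C\log N$ on the whole net, with conditional probability at least $1-1/N$. Passing from the net to all $g$ costs at most $\max_{i\le N}|\varphi(Y_i)|1_J(X_i)$. By (D.ii), this is at most $C\log N$ with probability at least $1-1/N$. This proves (4.3).

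Next let $u\in\{1,\frac12,\frac14,\dots\}$ satisfy $u\ge c_0(\log N)^2/(2N)$, and let $S$ be one of the sets in (4.1) with $R=N$. Put
$$e_k=\inf\{\epsilon>0:\log\mathcal N(S,\epsilon)\le2^k\}.$$
Then $\sum_k2^{k/2}e_k\le C\operatorname{Dud}(S)$. Choose $(e_k+1/N)$-nets $T_k\subset S$ of size at most $e^{2^k}$.

Let $k_0$ be the least integer with $2^{k_0}\ge A\log_2N$, where $A$ is a large constant. By (3.1) there is $k_1>k_0$ with $2^{k_1}\le C\log N$ and $e_{k_1}\le1/N$. For $\theta\in S$, let $\theta_k$ be a nearest point of $T_k$.

Apply (4.2) with $x=3\cdot2^k$ to all $K_{\theta_{k_0}}$ for $k=k_0$, and to all differences $K_{\theta_k}-K_{\theta_{k-1}}$ for $k_0<k\le k_1$. There are at most $e^{2^{k+1}}$ functions at level $k$. So, outside an event of probability $4(\log N)^{-A}$,
$$\max_{n\le N}\sup_{\theta\in S}|S_n(K_{\theta_{k_1}})|\le C\big(\sqrt{ANu\log_2N}+\sqrt N\operatorname{Dud}(S)+\log N\big).$$
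Since $\log N\le C\sqrt{Nu}$, the right side is at most $C_A\sqrt{Nu\Lambda(N)}$. By (4.3) we may replace $\theta_{k_1}$ by $\theta$.

There are at most $(\log N)^C$ pairs $(u,S)$, with $C$ independent of $A$. For $A$ large, the exceptional probabilities are therefore summable over $N=2^l$. Given $N/2<n\le N$ and $v(\theta)\ge a_n$, choose $u$ with $u/2<v(\theta)\le u$. The Borel–Cantelli lemma yields the upper bound in (2.3). □

### 4.3. The lower bound

If $\Lambda=\log_2$, apply the Hartman–Wintner law to one kernel with $v(\theta)>0$. Assume from now on that $\Lambda/\log_2\to\infty$.

**Fact 4.2 (Yurinskii's coupling; [19, Chapter 10]).** Let $\xi_1,\dots,\xi_n$ be independent centred vectors in $\mathbb R^p$. For $\delta>0$ put $B=p\delta^{-3}\sum_i\mathbb E|\xi_i|^3$. Their sum can be coupled with a centred Gaussian vector of the same covariance so that the Euclidean distance exceeds $3\delta$ with probability at most $CB(1+|\log B|)$, where $C$ is universal.

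We may assume $\eta\le1/100$. Let $N=2^l$ be large and $R=N^{\eta/2}$. Since $H(R)\asymp\Lambda(N)$, there are $u\in[1/R,1]$, $\epsilon>0$ and an $\epsilon$-separated set $T\subset\Theta_u$ with
$$\epsilon^2\log|T|\ge cu\Lambda(N). \tag{4.4}$$
As $\epsilon\le2\sqrt u$, we have $|T|\to\infty$. Also, (3.1) and (4.4) force $\epsilon\ge2/R$, and hence $\log|T|\le C\log N$.

At most one member of $T$ has $\|K_\theta\|_2\le\epsilon/2$. Delete it. The others satisfy $v(\theta)\ge R^{-2}\ge a_n$ for all $n\ge N$. By deleting further points we can arrange that $|T|\le N^{1/100}$, while keeping (4.4) with a smaller $c$.

Let $(\xi_\theta)_{\theta\in T}$ be centred Gaussian with the covariance of $(S_1(K_\theta))_{\theta\in T}$. By (D.iii) and Sudakov's minoration [16, Chapter 3],
$$\mathbb E\max_T\xi_\theta\ge c\,\epsilon\sqrt{\log|T|}\ge c\sqrt{u\Lambda(N)}.$$
All variances are at most $Cu$. By Gaussian concentration, the maximum falls below half its mean with probability at most $e^{-c\Lambda(N)}\le(\log N)^{-5}$.

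For $N\le n\le2N$, apply Fact 4.2 to $(S_n(K_\theta)/\sqrt n)_{\theta\in T}$ with $\delta=\sqrt u$. Here
$$B\le C|T|^{5/2}u^{-3/2}N^{-1/2}\le N^{-2/5}.$$
Thus for some $c_1>0$ and each such $n$,
$$\mathbb P\Big\{\max_T|S_n(K_\theta)|\le c_1\sqrt{Nu\Lambda(N)}\Big\}\le2(\log N)^{-5}. \tag{4.5}$$

Use (4.5) on a grid of at most $2\log N$ integers in $[N,2N]$, containing both endpoints, with spacing at most $N/\log N$. By (4.2) with $x=2\log N$, all increments of $S_n(K_\theta)$, $\theta\in T$, within the grid intervals are at most $C\sqrt{Nu}$, with probability at least $1-1/N$. This is negligible compared with $\sqrt{Nu\Lambda(N)}$.

Since $v\le u$ on $T$, we get $\min_{N\le n\le2N}Z_n\ge c\sqrt{\Lambda(N)}$ outside an event of probability $O(l^{-4})$. The Borel–Cantelli lemma completes the proof of Theorem 2.1. □

### 4.4. Proof of Corollary 2.3

We have $\mathbb EK_\theta(X)\asymp\|K_\theta\|_1\ge v(\theta)$. The upper bound for $\varphi\equiv1$ shows that, almost surely and uniformly over $v(\theta)\ge a_n$,
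$$\frac{\sum_{i\le n}K_\theta(X_i)}{n\mathbb EK_\theta(X)}=1+O\Big(\sqrt{\frac{\log n}{na_n}}\Big)\to1 .$$
The supremum in the corollary is therefore eventually comparable to
$$\sup_{v(\theta)\ge a_n}\frac1{\sqrt{nv(\theta)}}\Big|\sum_{i\le n}(\varphi(Y_i)-\bar m_\theta)K_\theta(X_i)\Big|.$$
The summands are centred and $\bar m_\theta$ is bounded. The upper bound follows from Theorem 2.1, applied to $\varphi$ and to $1$.

For the lower bound, condition on $X$. The difference of the summands for $\theta$ and $\theta'$ has variance at least $c\rho(\theta,\theta')^2$, and each summand has variance at least $cv(\theta)$. The moment bounds behind (4.2) hold for each summand too. So Section 4.3 applies to these sums. □

### 4.5. Proof of Theorem 2.2

Each window will consist of an anchored part and a sliding part. The sliding part has about $b_0$ disjoint positions. We arrange that its largest possible share of the volume is of order $\Lambda(b_0)/\log b_0$.

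**The parameters.** Write $\Lambda=\prod_{i=1}^k(\log_i)^{q_i}$, and fix an integer $p\ge2+\sum_i|q_i|$. The parameters are
$$b_0\ge b_*,\qquad b_1,\dots,b_k\in[e,b_0],\qquad s\in[0,b_0],$$
where $b_*$ is a large constant with $\log_kb_*\ge e$. Put
$$\ell_i=\log b_i,\qquad\pi_i=\frac{b_i}{\ell_{i-1}}+\frac{\ell_{i-1}}{b_i},\qquad Q(b)=\prod_{i=1}^k\pi_i^{\,p}\,b_i^{-q_i}.$$
We claim that
$$Q(b)\ge1/\Lambda(b_0),\qquad\text{and}\qquad Q(b)\asymp1/\Lambda(b_0)\ \text{ if }b_i=\log_ib_0\text{ for all }i\ge1. \tag{4.6}$$
The second assertion is immediate. For the first, suppose that $b_i$ and $\log_ib_0$ agree within a factor $P$. Their logarithms are at least one, so these agree within a factor $1+\log P\le P$. By induction, $b_i$ and $\log_ib_0$ agree within a factor $\pi_1\cdots\pi_i$. This gives (4.6).

**The windows.** We write $|\cdot|$ for volume. The planar set
$$\mathcal H(b)=\{(x,z):1\le x\le b,\ 0\le z\le1/x\}$$
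has area $\log b$. Hence
$$C_i=\big([-1,0]^4\times[0,b_i]\big)\cup\big(\mathcal H(b_{i-1})^2\times[0,1/b_i]\big)\subset\mathbb R^5$$
has volume $\ell_{i-1}\pi_i$. In dimension $d=3+5kp$ define
$$A_b=\Big[0,\prod_{i=1}^kb_i^{-q_i}\Big]\times\mathcal H(b_0)\times\prod_{i=1}^kC_i^{\,p},$$
$$B_{b,s}=[-s-2,-s-1]\times\prod_{i=1}^k\mathcal H(b_{i-1})^p\times[0,1]^{2+3kp}.$$
Since $\Lambda$ is admissible,
$$|B_{b,s}|\ge1,\qquad|A_b|=\ell_0Q(b)\,|B_{b,s}|\ge c|B_{b,s}|. \tag{4.7}$$
With $t$ the centre of $J$, the window is
$$t+b_0^{-p-1}\big([-\tfrac12,\tfrac12]^d\cup A_b\cup B_{b,s}\big).$$
Logarithms appear in the volumes of these sets but not in their definitions, so the family is semialgebraic. Each window is a neighbourhood of $t$ contained in $t+[-1/b_0,1/b_0]^d$, and its volume satisfies
$$b_0^{-(p+1)d}\le v\le(2/b_0)^d. \tag{4.8}$$
The sliding part is the image of $B_{b,s}$, and the anchored part is the rest. If $v'$ is the volume of the sliding part, (4.7) gives
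$$v'\log b_0\asymp v/Q(b). \tag{4.9}$$

**Lower bound for $H$.** Take $b_0=R^{1/((p+1)d)}$, $b_i=\log_ib_0$ and $s=0,1,\dots,\lfloor b_0\rfloor$. These windows have a common volume $u\ge1/R$ and mutual distances $\sqrt{2v'}$. By (4.6) and (4.9),
$$\operatorname{Sud}(\Theta_u)^2\ge v'\log b_0\ge cu\Lambda(R).$$

**Upper bound for $H$.** Let $u\ge1/R$. By (3.1), the scales $\epsilon<1/R$ contribute at most $Cu$ to $\operatorname{Sud}(\Theta_u)^2$. At larger scales, a packing contains at most one window with $v\le1/(4R^2)$. By (4.8), all other windows have $b_0\le R^C$. Group them according to the integers $\lfloor\log b_i\rfloor$, $0\le i\le k$. There are at most $(\log R)^C$ groups.

Within a group, $v$, $v'$ and the scaling factor vary only by bounded factors. The dilates of $\mathcal H(b)$ by factors in $[1,C]$ lie in $\{1\le x\le Cb,\ 0\le z\le C^2/x\}$, whose area is comparable to $\log b$. It follows that the anchored parts in a group lie in a single set of volume at most $Cv$. Likewise, the sliding parts lie in a single set of volume at most $Cb_0v'$.

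Apply the VC bound to normalized Lebesgue measure on these two sets. The anchored parts have packing numbers at most $(Cv/\epsilon^2)^C$ at scales below their diameter, which is $O(\sqrt v)$. The sliding parts have packing numbers at most $(Cb_0v'/\epsilon^2)^C$ at scales below their diameter, which is $O(\sqrt{v'})$. Hence each group $S\subset\Theta_u$ satisfies
$$\operatorname{Sud}(S)^2\le C(v+v'\log b_0)\le Cv\Lambda(b_0)\le Cu\Lambda(R).$$
Taking the union of the groups adds at most $Cu\log_2R$. Thus $H\asymp\Lambda$.

**The planar example.** For $\Lambda=\log/\log_2$, use the parameters $b_0,b_1,s$ and take
$$A_b=\{1\le x\le b_0,\ 0\le z\le1/(b_1x)\}\cup\{1\le x\le b_1,\ -1/x\le z\le0\},$$
$$B_{b,s}=[-s-2,-s-1]\times[0,1].$$
Then $|A_b|=\ell_0/b_1+\log b_1$. Its minimum over $b_1$ is $1+\log\ell_0$, attained at $b_1=\ell_0$. So (4.6) and (4.7) hold with $Q(b)=|A_b|/\ell_0$, and the rest of the proof applies with $p=d=2$. □

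## References

[1] Alessandrini, D. (2013). Logarithmic limit sets of real semi-algebraic sets. *Adv. Geom.* **13** 155–190.

[2] Alexander, K. S. (1987). Rates of growth and sample moduli for weighted empirical processes indexed by sets. *Probab. Theory Related Fields* **75** 379–423.

[3] Armstrong, T. B. and Kolesár, M. (2018). A simple adjustment for bandwidth snooping. *Rev. Econ. Stud.* **85** 732–765.

[4] Basu, S. (2010). Combinatorial complexity in o-minimal geometry. *Proc. London Math. Soc.* **100** 405–428.

[5] Chernikov, A., Galvin, D. and Starchenko, S. (2020). Cutting lemma and Zarankiewicz's problem in distal structures. *Selecta Math.* **26**, Paper 25.

[6] Cluckers, R. and Miller, D. J. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.* **156** 311–348.

[7] Comte, G., Lion, J.-M. and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* **44** 884–888.

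[8] Dony, J. and Einmahl, U. (2009). Uniform in bandwidth consistency of kernel regression estimators at a fixed point. In *High Dimensional Probability V*, IMS Collections **5** 308–325.

[9] van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.

[10] van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* **84** 497–540.

[11] Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33** 1380–1403.

[12] Giné, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* **34** 1143–1216.

[13] Hall, P. (1981). Laws of the iterated logarithm for nonparametric density estimators. *Z. Wahrsch. Verw. Gebiete* **56** 47–61.

[14] Haussler, D. (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Inform. and Comput.* **100** 78–150.

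[15] Kuhlmann, F.-V. (1994). Abelian groups with contractions I. *Contemp. Math.* **171** 217–241.

[16] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

[17] Lion, J.-M. and Rolin, J.-P. (1997). Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier* **47** 859–884.

[18] Parusiński, A. (1994). Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.* **27** 661–696.

[19] Pollard, D. (2002). *A User's Guide to Measure Theoretic Probability.* Cambridge University Press.

[20] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

[21] Varron, D. and Van Keilegom, I. (2011). Uniform in bandwidth exact rates for a class of kernel estimators. *Ann. Inst. Statist. Math.* **63** 1077–1102.
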